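\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}

\title{Data Propagation in Wireless Sensor Networks\\ without Knowing the Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give forwarding strategies for sliced wireless sensor networks which need no information about where events occur. In \cite{LPR}, the lifespan, defined from mean energy consumption, is maximized for one given event distribution. In the same model, with arbitrary batteries and distances, we show that
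(a) one explicit sequence of forwarding probabilities achieves $1/4$ of the optimal lifespan for all event distributions at once;
(b) if each message carries the index of its slice of origin, the fraction becomes $1/e$, and no on-line algorithm guarantees more on all networks and all event sequences;
(c) if the header of a message takes only $m$ values, the best worst-case loss factor is $e+\Theta(m^{-2})$, and one bit suffices for a factor $3$.
The constants $4$ and $e$ and the order $m^{-2}$ cannot be improved, even for uniformly populated disks, as the number of slices grows.
\end{abstract}

\section{Introduction}

In \cite{ENR}, Efthymiou, Nikoletseas and Rolim cut a wireless sensor network into $N$ slices around its sink. A slice holding a message either \emph{slides} it to the next slice, which is cheap, or \emph{ejects} it to the sink, which is expensive. They compute sliding probabilities that balance the energy consumption when events are uniform. In \cite{LNR}, the event distribution is unknown and is estimated while the network runs. In \cite{LPR}, Leone, Powell and Rolim take the batteries, the distances and the event distribution as input, and compute the probabilities that maximize the lifespan whether or not balance is possible. Distributed rules that react to the batteries of neighbours are studied in \cite{JLPR,JLNR}, with stability results under stochastic assumptions on the traffic.

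These guarantees all rely on an event distribution, given or observed, and a wrong guess is costly. In a disk, the probabilities that are optimal for uniform events lose a factor of more than $N/4$ when the events occur on the rim (Corollary~\ref{cor:balance}). We therefore ask what can be achieved if the event distribution is \emph{removed from the input} of the algorithm of \cite{LPR}.

The answer comes from a by-product of that algorithm. It uses auxiliary numbers $\epsilon_i$ which depend only on the batteries and on the distances $d_i$ to the sink. Replace each $\epsilon_i$ by zero as soon as it comes out negative. Sliding with probability $1-\epsilon_i$ still loses an unbounded factor, but sliding with probability
\begin{equation}\label{eq:square}
p_i=\bigl(1-d_i^{-2}\bigr)(1-\epsilon_i)^2
\end{equation}
loses at most a factor $4$, on every network and for every event distribution. To do better in the worst case, a message must remember something about its origin. We determine how much this memory is worth (Theorem~\ref{thm:main}):
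\begin{center}
\begin{tabular}{l|l|l}
header & loss on every network & lower bound, large disks\\ \hline
none & $\le 4$ & $4-o(1)$\\
$m\ge2$ values & $\le\bigl(1+\frac1{m-1}\bigr)^{m-1}\bigl(1+\frac1{2m-2}\bigr)$ & $e+\frac1{160m^2}-o(1)$\\
slice of origin & $\le e$ & $e-o(1)$, even on-line
\end{tabular}
\end{center}
Here $o(1)$ refers to $N\to\infty$ with $m$ fixed. The middle upper bound is $e+O(m^{-2})$. It equals $3$ for one bit and is below $2.77$ for two bits. Our strategies keep no state and never look at a battery level, and their probabilities are computed in one pass.

Routing without knowledge of the traffic is called oblivious routing. Li, Harms and Holte \cite{LHH} compute energy-aware oblivious routings of a given network by linear programming. In general networks with node capacities the loss can be of order $\sqrt N$, even with one sink \cite{HKLR}, and general on-line routing methods lose a factor $O(\log N)$ \cite{AAFPW}. We know of no earlier constant-factor guarantee in the slice model that is free of assumptions on the events.

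The closest earlier result is due to Bar-Noy, Freund and Naor \cite{BFN}. In their problem, a job addressed to server $k$ may be placed on any of the identical servers $1,\dots,k$, and it loads only the server that takes it. They prove that the best on-line ratio for divisible jobs is $e$, attained by spreading a job with density $1/y$ over $[k/e,k]$. We borrow this density in Section~\ref{sec:full} and their type of adversary in Lemma~\ref{lem:online}. In a sensor network, however, every relay pays, and one weak slice limits all traffic from behind it. We show that a change of coordinates absorbs both effects at no loss in the constant. The results on bounded headers have, as far as we know, no earlier counterpart for servers either.

The idea behind all three strategies can be put informally as \emph{share a message only among slices whose capacity is comparable to that of its source}. The lower bound for $m$ values comes from a rank argument. A nearly optimal strategy must drop each message at a nearly exact distance from its source, and a header with few values cannot measure that distance.

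\section{Model}

We use the model of \cite{ENR,LPR}. The slices are $S_1,\dots,S_N$, with $S_1$ next to the sink. Slice $S_i$ has battery $b_i>0$, lies at distance $d_i$ from the sink, and generates $g_i\ge0$ messages. We assume $d_1\ge1$ and $d_i>1$ for $i\ge2$.\footnote{A slice with $d_i=1$ may as well eject everything. This cuts the network into two independent networks, to which our upper bounds apply separately.}

\begin{convention}
Sliding a message from $S_i$ to $S_{i-1}$ costs $S_i$ one unit of energy. Ejecting it costs $a_i=d_i^2$ units. Slice $S_1$ always ejects. We write $u_i=b_i/a_i$ and $\alpha_i=1-1/a_i$.
\end{convention}

A \emph{flow} for $g$ consists of the mean numbers $f_i,j_i\ge0$ of messages slid and ejected by each $S_i$, where $f_1=f_{N+1}=0$. The number $G_i$ of messages handled by $S_i$ and its mean energy consumption $E_i$ satisfy
\begin{equation}\label{eq:flow}
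G_i=f_i+j_i=f_{i+1}+g_i,\qquad E_i=f_i+a_ij_i=a_i(G_i-\alpha_if_i).
\end{equation}

\begin{definition}
The \emph{lifespan} of a flow is $\min_i b_i/E_i$. The largest lifespan of a flow for $g$ is denoted $\Lambda(g)$. We call $g$ \emph{admissible} if $\Lambda(g)\ge1$.
\end{definition}

\begin{definition}
An \emph{$m$-strategy} gives each $S_i$, $i\ge2$, a nonnegative vector $\gamma_i$ of length $m$ and a nonnegative $m\times m$ matrix $P_i$. The vector and each row of the matrix sum to at most one. A message generated in $S_i$ is slid with header $y$ with probability $\gamma_i(y)$. A message received with header $x$ is slid with header $y$ with probability $P_i(x,y)$. With the remaining probability the message is ejected.
\end{definition}

A strategy may depend on $b$ and $d$, but not on $g$. A sequence of sliding probabilities $p_i$, as output in \cite{LPR}, is the $1$-strategy with $\gamma_i=P_i=p_i$.

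\begin{definition}
The \emph{ratio} of a strategy is the least $\rho$ such that its lifespan is at least $\Lambda(g)/\rho$ for every $g$. Equivalently, $E_i\le\rho b_i$ for every $i$ and every admissible $g$. We denote by $\rho_m$ the supremum, over all networks, of the best ratio of an $m$-strategy.
\end{definition}

\begin{definition}\label{df:online}
An \emph{on-line algorithm} routes each message before seeing the next event. It may use the whole past and random bits. It is \emph{$\rho$-competitive} if, for every finite sequence of events with totals $g$, its mean consumption satisfies $\max_iE_i/b_i\le\rho/\Lambda(g)+O(1)$. The additive constant must not depend on the sequence.
\end{definition}

A strategy of ratio $\rho$ is in particular a $\rho$-competitive on-line algorithm.

We now attach some numbers to the network. The \emph{capacities} are
\begin{equation}\label{eq:C}
C_1=u_1,\qquad C_i=\min\{b_i,\ \alpha_iC_{i-1}+u_i\}\quad(i\ge2).
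\end{equation}
Put $h_i=u_i/C_i$. Then $h_1=1$, and $1/a_i\le h_i<1$ for $i\ge2$. Define $\epsilon_1=1$ and $1-\epsilon_i=(1-h_i)/\alpha_i$ for $i\ge2$. Thus $0\le\epsilon_i\le1$, and
\begin{equation}\label{eq:eps}
1-\epsilon_i+\epsilon_ia_i=b_i/C_i,\qquad (1-\epsilon_i)C_i\le C_{i-1}\quad(i\ge2).
\end{equation}
The first identity also holds for $i=1$. If $C_{i-1}\le b_i$, the inequality is an equality, and \eqref{eq:eps} is the recurrence that defines $\epsilon_i$ in \cite{LPR}. Otherwise that recurrence would give a negative value, and we have $\epsilon_i=0$.

\begin{claim}\label{cl:cap}
In a flow of lifespan at least $1$, we have $G_i\le C_i$ for all $i$. Conversely, $C_i$ messages generated in $S_i$ can be delivered within the batteries of $S_1,\dots,S_i$.
\end{claim}

\begin{proof}
We have $G_i\le E_i\le b_i$ and, by \eqref{eq:flow}, $G_i\le\alpha_if_i+u_i$. Since $f_1=0$ and $f_i\le G_{i-1}$, the first statement follows by induction. For the second, let each $S_k$ eject with probability $\epsilon_k$. By \eqref{eq:eps}, a slice $S_k$ that handles at most $C_k$ messages spends at most $b_k$ and slides at most $C_{k-1}$ of them.
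\end{proof}

Finally, we give each slice a \emph{position} $W_i$ and a \emph{width} $w_i$:
\begin{equation}\label{eq:W}
W_0=0,\quad W_1=C_1,\quad W_i=\frac{W_{i-1}}{1-h_i}\ \ (i\ge2),\qquad w_i=W_i-W_{i-1}=h_iW_i .
\end{equation}
We think of $S_i$ as the interval $(W_{i-1},W_i]$. All these numbers depend only on $S_1,\dots,S_i$.

\section{The Algorithm}\label{sec:algo}

The input consists of the sequences $\{b_i\}$ and $\{d_i\}$. The algorithm has two parameters. The first is a \emph{scale} $\Phi$, a continuous, strictly increasing, piecewise smooth function on $(0,\infty)$. The second gives, for each $s>0$, the law of a \emph{threshold} $D$ with $\Phi(0^+)\le D<\Phi(s)$.

A message generated in $S_k$ draws its threshold from the law for $s=W_k$ and keeps it. Every slice $S_i$, $i\ge2$, that holds the message, including $S_k$, slides it with probability
\begin{equation}\label{eq:rule}
p_i(D)=\frac1{\alpha_i}\cdot\frac{\bigl(\Phi(W_{i-1})-D\bigr)^+}{\Phi(W_i)-D},
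\end{equation}
where $x^+=\max\{x,0\}$. The message only visits slices with $\Phi(W_i)>D$, so the denominator is positive.

For $0<y\le s$, define
\begin{equation}\label{eq:kappa}
\kappa(y,s)=\Phi'(y)\;\mathbb E_s\!\left[\frac{\one[D<\Phi(y)]}{\Phi(s)-D}\right],
\end{equation}
where $\mathbb E_s$ is the mean under the law for $s$. We require two conditions.
\begin{enumerate}
\item[(A)] For each $s$ and each threshold $D$ that can be drawn for $s$, the function $y\mapsto(\Phi(y)-D)/y$ is nondecreasing on $\{y\le s:\Phi(y)>D\}$.
\item[(B)] For almost every $y$, the function $\kappa(y,\cdot)$ is nonincreasing on $[y,\infty)$, and
\[
y\,\kappa(y,y)+\int_y^\infty\kappa(y,s)\,ds\le\rho .
\]
\end{enumerate}
Condition (A) gives $p_i(D)\le W_{i-1}/(\alpha_iW_i)=1-\epsilon_i\le1$, so \eqref{eq:rule} is a probability. Lemma~\ref{lem:upper} will show that (B) bounds the ratio by $\rho$. Neither condition mentions the network.

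\subsection{Special cases}

The header has to encode $D$, so its size limits the choice of parameters. We make three choices.

\subsubsection{First Case: No Header}\label{sec:none}

Take $\Phi(y)=y^2$ and $D=0$. Then (A) is clear. Since $\kappa(y,s)=2y/s^2$, condition (B) holds with $\rho=2+2=4$. The rule becomes
\[
p_i=(1-h_i)^2/\alpha_i=\alpha_i(1-\epsilon_i)^2,
\]
which is \eqref{eq:square}.

\subsubsection{Second Case: Little Header}\label{sec:little}

Let $m\ge2$, $r=m-1$ and $q=1+1/r$. Let $\Phi(q^l)=l$ for every integer $l$, and let $\Phi$ be linear between these points. Given $s$, write $\Phi(s)-r=n+\theta$ with $n$ an integer and $0\le\theta<1$. Choose
\begin{equation}\label{eq:D}
D=\begin{cases}
n&\text{with probability }(1-\theta)(r+\theta)/r,\\
n+1&\text{with probability }\theta(r+\theta-1)/r .
\end{cases}
\end{equation}
The two probabilities sum to one, and $0<\Phi(s)-D<r+1$ for any threshold that can be drawn. A slice $S_i$ holding the message therefore knows that $D$ is an integer in the open interval $(\Phi(W_i)-m,\Phi(W_i))$. So the header $D\bmod m$ determines $D$, and we have an $m$-strategy.

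Let $q^l<y<q^{l+1}$. Then $\Phi(y)=l+r(yq^{-l}-1)$, and so
\[
\frac{\Phi(y)-D}{y}=rq^{-l}-\frac{D+r-l}{y}.
\]
If $y\le s$, then $l<\Phi(s)<D+r+1$, hence $D+r-l\ge0$. This proves (A). Next, \eqref{eq:kappa} and \eqref{eq:D} give
\[
\kappa(y,s)=q^{-l}\bigl((1-\theta)\one[n\le l]+\theta\,\one[n+1\le l]\bigr).
\]
As a function of $s$, this equals $q^{-l}$ on $[y,q^{l+r}]$, falls linearly to $0$ on $[q^{l+r},q^{l+r+1}]$, and vanishes afterwards. Hence (B) holds with
\[
\rho=q^{-l}\,\frac{q^{l+r}+q^{l+r+1}}2=\Bigl(1+\frac1r\Bigr)^r\Bigl(1+\frac1{2r}\Bigr).
\]

\subsubsection{Third Case: Full Header}\label{sec:full}

Let the header be the index of the slice of origin. Take $\Phi(y)=\ln y$ and $D=\ln s-1$. The derivative of $(\ln y-D)/y$ is $(\ln s-\ln y)/y^2$, so (A) holds. We have $\kappa(y,s)=1/y$ for $y\le s<ey$ and $\kappa(y,s)=0$ for $s\ge ey$. This is the density used in \cite{BFN}. Condition (B) holds with $\rho=1+(e-1)=e$.

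\section{Analysis}

We first prove the upper bounds and then the lower bounds.

\begin{convention}
We put $c_0=0$, $c_1=1$ and $c_i=c_{i-1}/\alpha_i$ for $i\ge2$. The \emph{mass} generated in $S_k$ is $\mu_k=c_kg_k$.
\end{convention}

The first lemma is a quantitative form of the \emph{no win-win} principle of \cite{LPR}: a fixed weighted sum of the energies is the same for all flows. Linear programming arguments in the same spirit appear in \cite{JLPR}.

\begin{lemma}[Conservation]\label{lem:cons}
Every flow satisfies $\sum_k c_kE_k/a_k=\sum_k\mu_k$. If $g$ is admissible, then
\begin{equation}\label{eq:prefix}
\sum_{k=i}^n\mu_k\le\frac{c_iu_i}{w_i}\,W_n\qquad(1\le i\le n\le N).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, $c_kE_k/a_k=\mu_k+c_kf_{k+1}-c_{k-1}f_k$. Summing over all $k$ gives the first statement. Now take a flow of lifespan at least $1$ and sum over $i<k\le n$. With Claim~\ref{cl:cap} this gives
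\[
\sum_{k=i}^n\mu_k\le c_i(g_i+f_{i+1})+\sum_{k=i+1}^n\frac{c_kE_k}{a_k}\le c_iC_i+\sum_{k=i+1}^nc_ku_k .
\]
Put $\beta_k=c_kC_k/W_k=c_ku_k/w_k$. For $k\ge2$, \eqref{eq:C} gives $(1-h_k)C_k\le\alpha_kC_{k-1}$, and therefore $\beta_k\le\beta_{k-1}$. The right-hand side above equals $\beta_iW_i+\sum_{k=i+1}^n\beta_kw_k$, which is at most $\beta_iW_n$.
\end{proof}

The \emph{shadow} of an $m$-strategy is the $m$-strategy obtained by multiplying $\gamma_i$ and $P_i$ by $\alpha_i$, for every $i\ge2$. Let $K_{ik}$ be the probability that the shadow ejects at $S_i$ a message generated in $S_k$. Thus $K_{ik}\ge0$ and $\sum_{i\le k}K_{ik}=1$. The next lemma says that the shadow pays nothing for sliding.

\begin{lemma}[Shadow]\label{lem:shadow}
The mean consumption of an $m$-strategy is given by
\[
\frac{E_i}{b_i}=\frac1{c_iu_i}\sum_{k\ge i}K_{ik}\,\mu_k .
\]
Moreover, for every $n$, the matrix $(K_{ik})_{i\le n<k}$ has rank at most $m$.
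\end{lemma}

\begin{proof}
Let $Q_i$ be the probability that the strategy brings a message from $S_k$ to $S_i$, with $Q_0=0$. For the shadow this probability is $Q_i\,\alpha_{i+1}\cdots\alpha_k=Q_ic_i/c_k$. Hence $K_{ik}=(c_i/c_k)(Q_i-\alpha_iQ_{i-1})$. By \eqref{eq:flow}, the message costs $S_i$ a mean energy of $a_i(Q_i-\alpha_iQ_{i-1})=a_iK_{ik}c_k/c_i$. Summing over all messages gives the formula.

For $i\le n<k$, condition on the header with which the shadow slides the message into $S_n$. This writes $K_{ik}$ as a sum of $m$ terms, each the product of a function of $k$ and a function of $i$.
\end{proof}

We shall use summation by parts in the following form. If each partial sum of $(x_k)$ is at most the corresponding partial sum of $(y_k)$, and $(\psi_k)$ is nonnegative and nonincreasing, then $\sum\psi_kx_k\le\sum\psi_ky_k$.

\begin{lemma}\label{lem:upper}
If (A) and (B) hold, the strategy \eqref{eq:rule} has ratio at most $\rho$ on every network.
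\end{lemma}

\begin{proof}
Passing to the shadow cancels the factor $1/\alpha_i$ in \eqref{eq:rule}, and the remaining factors telescope. Given $D$, the shadow brings a message from $S_k$ to $S_i$ with probability $(\Phi(W_i)-D)^+/(\Phi(W_k)-D)$. Taking differences and averaging over $D$, we get
\[
K_{ik}=\int_{W_{i-1}}^{W_i}\kappa(y,W_k)\,dy .
\]
For $i=1$ this uses $D\ge\Phi(0^+)$.

Let $g$ be admissible. For almost every $y\in(W_{i-1},W_i)$, inequality \eqref{eq:prefix}, summation by parts and (B) give
\begin{align*}
\sum_{k\ge i}\kappa(y,W_k)\mu_k
&\le\frac{c_iu_i}{w_i}\Bigl(W_i\,\kappa(y,W_i)+\sum_{k>i}w_k\,\kappa(y,W_k)\Bigr)\\
&\le\frac{c_iu_i}{w_i}\Bigl(y\,\kappa(y,y)+\int_y^\infty\kappa(y,s)\,ds\Bigr)\le\frac{\rho\,c_iu_i}{w_i}.
\end{align*}
Integrate over $y$ and apply Lemma~\ref{lem:shadow}. The result is $E_i\le\rho b_i$.
\end{proof}

For the lower bounds we need the converse of \eqref{eq:prefix}. It holds when the batteries do not decrease away from the sink.

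\begin{lemma}\label{lem:adm}
Suppose $b_1\le\dots\le b_N$. Then $W_i=c_iC_i$ and $w_i=c_iu_i$, and $g$ is admissible if and only if
\begin{equation}\label{eq:adm}
\sum_{k\le n}\mu_k\le W_n\qquad(1\le n\le N).
\end{equation}
Consequently, for every strategy of ratio at most $\rho$ and every $\mu\ge0$ satisfying \eqref{eq:adm},
\begin{equation}\label{eq:test}
\sum_kK_{ik}\mu_k\le\rho\,w_i\qquad(1\le i\le N).
\end{equation}
\end{lemma}

\begin{proof}
Since $C_{i-1}\le b_{i-1}\le b_i$, we have $C_i=\alpha_iC_{i-1}+u_i$. So all the $\beta_i$ in the proof of Lemma~\ref{lem:cons} equal $\beta_1=1$. This gives the two formulas and the necessity of \eqref{eq:adm}.

We prove sufficiency by induction on $N$, the case $N=1$ being clear. By \eqref{eq:adm}, $g_N\le C_N\le b_N$. Let $S_N$ slide $f_N=(g_N-u_N)^+/\alpha_N$ messages. Then $f_N\le g_N$ and $E_N\le b_N$. Regard these messages as generated in $S_{N-1}$. They add $(\mu_N-w_N)^+$ to $\mu_{N-1}$, so \eqref{eq:adm} holds for the first $N-1$ slices. Finally, \eqref{eq:test} follows from Lemma~\ref{lem:shadow}.
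\end{proof}

\begin{definition}
An infinite sequence of slices is \emph{deep} if $b_1\le b_2\le\cdots$, $h_i\to0$ and $\sum h_i=\infty$. We write $\mathcal N_N$ for the network formed by its first $N$ slices.
\end{definition}

The main example is the uniformly populated \emph{disk}, with $d_i=i$ and $b_i=2i-1$. There
\[
c_i=\frac{2i}{i+1},\qquad w_i=\frac{2(2i-1)}{i(i+1)},\qquad W_i\sim4\ln i,\qquad h_i\sim\frac1{i\ln i},
\]
so the disk is deep. Before turning to the lower bounds, we check that two natural candidates fail on it.

\begin{corollary}\label{cor:balance}
Consider the disk with $N$ slices. The sliding probabilities $1-\epsilon_i$ have ratio at least $\sum_{k\le N}h_k\sim\ln\ln N$. Any sliding probabilities that maximize the lifespan for uniform events, $g_k=b_k$, have ratio greater than $N/4$.
\end{corollary}

\begin{proof}
The shadow of the first strategy slides with probability $W_{i-1}/W_i$, so $K_{1k}=w_1/W_k$. Apply \eqref{eq:test} with $i=1$ and $\mu=w$.

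For uniform events $\mu_k=a_kw_k$, so $\sum_{k\le n}\mu_k/W_n$ is nondecreasing in $n$. By Lemma~\ref{lem:adm}, $1/\Lambda(g)=\lambda:=\sum_k\mu_k/W_N$. By Lemma~\ref{lem:cons}, $\sum_iw_iE_i/b_i=\lambda W_N$. Hence an optimal flow has $E_i/b_i=\lambda$ for all $i$. Now delete all events outside $S_N$. This leaves $E_N$ unchanged and raises the optimal lifespan to $W_N/\mu_N$. As $1\le c_k<2$, the ratio is at least $\sum_k\mu_k/\mu_N\ge N^2/(2(2N-1))>N/4$.
\end{proof}

\begin{convention}
In the next three lemmas we fix a deep sequence. We put $t_i=\ln W_i$ and, for $i\ge2$, $\ell_i=t_i-t_{i-1}=-\ln(1-h_i)$. Thus $\ell_i\to0$ and $t_i\to\infty$. A vector $\mu\ge0$ satisfying \eqref{eq:adm} is called a \emph{test vector}. Its unspecified entries are zero.
\end{convention}

\begin{lemma}[No header]\label{lem:four}
Let $\rho<4$. For all large $N$, no $1$-strategy on $\mathcal N_N$ has ratio at most $\rho$.
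\end{lemma}

\begin{proof}
Fix $\sigma$ with $\rho/4<\sigma<1$, and fix $A\ge1$ such that $1-\rho h_i\ge\sigma$ for all $i>A$. Suppose that a $1$-strategy has ratio at most $\rho$. Let $\xi_i$ and $\pi_i$ be the probabilities with which its shadow slides a generated and a received message at $S_i$. The test vector $\mu_i=W_i$ gives $(1-\xi_i)W_i\le\rho w_i$. So $\xi_i\ge\sigma$ for $i>A$.

Let $R_i$ be the mass that the shadow slides into $S_i$ under the test vector $\mu=w$. Then
\[
R_{i-1}=\pi_iR_i+\xi_iw_i .
\]
All of $R_A$ is ejected by $S_1,\dots,S_A$, so \eqref{eq:test} gives $R_A\le\rho W_A$.

Let $A<i<N$, and take the test vector with $\mu_{i+1}=W_i+w_{i+1}$ and $\mu_k=w_k$ for $k>i+1$. It sends the mass $R_i+\xi_{i+1}W_i$ into $S_i$. With $x_i=R_i/W_i$, inequality \eqref{eq:test} therefore gives $(1-\pi_i)(x_i+\sigma)\le\rho h_i$. Substituting this in the recurrence for $R$, and using $(x_i+\sigma)^2\ge4\sigma x_i$, we obtain
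\begin{align*}
(1-h_i)(x_{i-1}-x_i)&\ge h_i\Bigl(x_i+\sigma-\frac{\rho x_i}{x_i+\sigma}\Bigr)\\
&\ge h_i(x_i+\sigma)\Bigl(1-\frac\rho{4\sigma}\Bigr)\ge h_i\Bigl(\sigma-\frac\rho4\Bigr).
\end{align*}
Hence $\rho\ge x_A\ge(\sigma-\rho/4)\sum_{A<i<N}h_i$, which is false for large $N$.
\end{proof}

The next lemma carries the adversary argument of \cite{BFN} over to our model by means of Lemma~\ref{lem:cons}.

\begin{lemma}[On-line algorithms]\label{lem:online}
Let $\rho<e$. For all large $N$, no on-line algorithm on $\mathcal N_N$ is $\rho$-competitive.
\end{lemma}

\begin{proof}
For $k=N,N-1,\dots,2$, in this order, release $\lfloor L\ell_k/c_k\rfloor$ events in $S_k$. Stop after the events of $S_i$. For $n\ge i$, the mass released so far in $S_1,\dots,S_n$ is at most
\[
L\ln\frac{W_n}{W_{i-1}}\le\frac{L\,W_n}{e\,W_{i-1}} .
\]
By Lemma~\ref{lem:adm}, at this moment $1/\Lambda\le L/(eW_{i-1})$. Later messages never visit $S_i$. So at the end a $\rho$-competitive algorithm has $E_i/b_i\le\rho L/(eW_{i-1})+O(1)$ for $i\ge2$. It also has $E_1/b_1\le\rho L/(eW_1)+O(1)$.

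Lemma~\ref{lem:cons} gives $\sum_k\mu_k=\sum_iw_iE_i/b_i$. Divide by $L$ and let $L\to\infty$. Since $w_i/W_{i-1}=e^{\ell_i}-1$, we get
\[
\sum_{i=2}^N\ell_i\le\frac\rho e\Bigl(1+\sum_{i=2}^N(e^{\ell_i}-1)\Bigr).
\]
This is false for large $N$, because $\ell_i\to0$ and $\sum\ell_i=\infty$.
\end{proof}

\begin{lemma}[Little header]\label{lem:rank}
Let $m\ge1$ and $\rho<e+1/(160m^2)$. For all large $N$, no $m$-strategy on $\mathcal N_N$ has ratio at most $\rho$.
\end{lemma}

\begin{proof}
Put $\delta=1/(2m)$. We may assume $\rho\ge e$. Fix $\rho'$ with $\rho<\rho'<e+\delta^2/40$. Fix $A\ge1$ such that $\ell_i\le\delta/8$ and $\rho e^{\ell_i}\le\rho'$ for all $i>A$. Suppose that an $m$-strategy on $\mathcal N_N$ has ratio at most $\rho$, and put $T=t_N-t_A$.

For $A<i\le N$, we view row $i$ of $K$ as a step function on $(0,\infty)$:
\[
\phi_i(x)=K_{ik}/\ell_i\qquad\text{if } t_{k-1}<t_{i-1}+x\le t_k,\quad i\le k\le N,
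\]
and $\phi_i(x)=0$ for $x>t_N-t_{i-1}$. Let $M_i=\max\phi_i$, and let $\bar\phi_i$ be the least nonincreasing majorant of $\phi_i$. For $0<\eta<M_i$, let $X_i(\eta)=\sup\{x:\phi_i(x)>\eta\}$. For almost every $x$,
\begin{equation}\label{eq:layers}
\bar\phi_i(x)=\int_0^{M_i}\one[x<X_i(\eta)]\,d\eta .
\end{equation}
We show that most $\phi_i$ are close to $M_i\one[x\le1]$. This will produce a nearly triangular block of $K$ whose rank is too large.

\medskip\noindent\emph{Step 1: a bound for each row.}
Let $k_1<\dots<k_\nu$ be the indices $k\ge i$ for which $K_{ik}$ is positive and strictly larger than all later entries of row $i$. Put $W_{k_0}=0$ and $K_{ik_{\nu+1}}=0$. Then $\mu_{k_j}=W_{k_j}-W_{k_{j-1}}$ defines a test vector. Also $X_i(\eta)=t_{k_j}-t_{i-1}$ when $K_{ik_{j+1}}\le\eta\ell_i<K_{ik_j}$. By \eqref{eq:test},
\begin{align*}
\int_0^{M_i}e^{X_i(\eta)}\,d\eta
&=\frac{\sum_j(K_{ik_j}-K_{ik_{j+1}})W_{k_j}}{\ell_iW_{i-1}}
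=\frac{\sum_jK_{ik_j}\mu_{k_j}}{\ell_iW_{i-1}}\\
&\le\rho\,\frac{e^{\ell_i}-1}{\ell_i}\le\rho' .
\end{align*}
For $x\ge0$ we have $e^x-ex\ge(x-1)^2$. Indeed, by Taylor's formula the quotient of the two sides is $\int_0^1(1-z)e^{1+z(x-1)}dz$, which increases with $x$ and equals $1$ at $x=0$. Define $\Delta_i=\rho'-e\int\phi_i$. Since $\int\bar\phi_i=\int_0^{M_i}X_i\,d\eta$, we obtain
\begin{equation}\label{eq:Delta}
\Delta_i\ge\int_0^{M_i}(X_i-1)^2\,d\eta+e\int(\bar\phi_i-\phi_i)\,dx\ \ge 0 .
\end{equation}

\medskip\noindent\emph{Step 2: most rows are nearly tight.}
For $k>A$ we have $W_A\ell_k\le w_k$. So $\mu_k=W_A\ell_k$, $k>A$, is a test vector. Summing \eqref{eq:test} over $i\le A$ gives $\sum_{k>A}\ell_k\sum_{i\le A}K_{ik}\le\rho$. Hence
\[
\sum_{i>A}\ell_i\int\phi_i=\sum_{k>A}\ell_k\Bigl(1-\sum_{i\le A}K_{ik}\Bigr)\ge T-\rho,
\]
and so $\sum_{i>A}\ell_i\Delta_i\le(\rho'-e)T+e\rho$.

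Call $i>A$ \emph{good} if $\Delta_i\le\delta^2/20$, and \emph{bad} otherwise. Since $\rho'-e<\delta^2/40$, for large $N$ we have
\begin{equation}\label{eq:bad}
\sum_{i\text{ bad}}\ell_i\le\frac{20}{\delta^2}\bigl((\rho'-e)T+e\rho\bigr)<\frac{T-1}2 .
\end{equation}

\medskip\noindent\emph{Step 3: the shape of a good row.}
Let $i$ be good. From $X\le\frac54+(X-1)^2$ and \eqref{eq:Delta} we get
\[
1-\Delta_i\le\int\phi_i\le\int_0^{M_i}X_i\,d\eta\le\tfrac54M_i+\Delta_i .
\]
As $\Delta_i\le1/8$, it follows that $M_i\ge3/5$. By \eqref{eq:layers},
\[
\int|x-1|\,\bigl|\bar\phi_i(x)-M_i\one[x\le1]\bigr|\,dx=\frac12\int_0^{M_i}(X_i-1)^2\,d\eta .
\]
Together with \eqref{eq:Delta}, this yields
\begin{equation}\label{eq:shape}
\begin{split}
\int_{|x-1|\ge\delta/4}\bigl|\phi_i(x)-M_i\one[x\le1]\bigr|\,dx
&\le\int(\bar\phi_i-\phi_i)\,dx+\frac2\delta\int_0^{M_i}(X_i-1)^2\,d\eta\\
&\le\frac{2\Delta_i}\delta\le\frac\delta{10}.
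\end{split}
\end{equation}

\medskip\noindent\emph{Step 4: a block of rank $m+1$.}
For $\tau\in(t_A+1,t_N]$ and $1\le j\le2m$, let $i_j$ be the index with $\tau-1+j\delta\in(t_{i_j-1},t_{i_j}]$. If $\tau$ is uniformly random, then by \eqref{eq:bad} the mean number of $j$ with $i_j$ bad is less than $m$. So we can fix $\tau$ and a set $J$ of $m+1$ values of $j$ for which $i_j$ is good.

Let $n=i_{2m}$. Then $i_j\le n$ for all $j$, and $t_n<\tau+\delta/8$. The intervals
\[
I_v=\bigl[\tau+(v-\tfrac34)\delta,\ \tau+(v-\tfrac38)\delta\bigr]\qquad(v\in J)
\]
are disjoint, have length $3\delta/8$, and lie to the right of $t_n$. For $j,v\in J$ define
\[
H_{jv}=\frac{8}{3\delta M_{i_j}}\int_{I_v}\phi_{i_j}(s-t_{i_j-1})\,ds
=\frac{8}{3\delta M_{i_j}\ell_{i_j}}\sum_{k>n}K_{i_jk}\,\bigl|I_v\cap(t_{k-1},t_k]\bigr| .
\]
The second expression and Lemma~\ref{lem:shadow} show that $H$ has rank at most $m$.

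On the other hand, $t_{i_j-1}+1$ lies between $\tau+j\delta-\delta/8$ and $\tau+j\delta$. So for $s\in I_v$, the number $x=s-t_{i_j-1}$ is at most $1-\delta/4$ if $v\le j$, and at least $1+\delta/4$ if $v>j$. Let $V_{jv}=\one[v\le j]$. By \eqref{eq:shape}, for each $j\in J$,
\[
\sum_{v\in J}|H_{jv}-V_{jv}|\le\frac8{3\delta}\cdot\frac53\cdot\frac\delta{10}=\frac49 .
\]
The inverse of $V$ has $1$ on the diagonal, $-1$ just below it, and $0$ elsewhere. In the maximum row sum norm we therefore have $\|V^{-1}(H-V)\|\le8/9<1$. So $H$ is invertible and has rank $m+1$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
On every network:
\begin{enumerate}
\item the sliding probabilities \eqref{eq:square} have ratio at most $4$;
\item for $m\ge2$, the $m$-strategy of Section~\ref{sec:little} has ratio at most $\bigl(1+\frac1{m-1}\bigr)^{m-1}\bigl(1+\frac1{2m-2}\bigr)$;
\item the strategy of Section~\ref{sec:full} has ratio at most $e$.
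\end{enumerate}
Conversely, fix $m\ge1$, $\eta>0$ and a deep sequence of slices, for instance the disk. For all large $N$, on $\mathcal N_N$ every $1$-strategy has ratio greater than $4-\eta$, every $m$-strategy has ratio greater than $e+1/(160m^2)-\eta$, and no on-line algorithm is $(e-\eta)$-competitive. In particular,
\[
\rho_1=4,\qquad \rho_m=e+\Theta(m^{-2}),
\]
and $e$ is the best competitive ratio that on-line algorithms can guarantee on all networks.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper} and the three cases of Section~\ref{sec:algo}. The lower bounds are Lemmas~\ref{lem:four}, \ref{lem:rank} and~\ref{lem:online}. For the order of $\rho_m-e$, note that
\[
\Bigl(1+\frac1r\Bigr)^r\Bigl(1+\frac1{2r}\Bigr)=e\Bigl(1+\frac5{24r^2}+O(r^{-3})\Bigr).\qedhere
\]
\end{proof}

\begin{remark}
The lower bounds are asymptotic, and in the disk $t_N$ grows only like $\ln\ln N$. A disk of moderate size may therefore admit smaller ratios. The on-line bound concerns arbitrary event sequences, as in Definition~\ref{df:online}, so it does not conflict with learning a stationary distribution as in \cite{LNR}. We have not determined the exact value of $\rho_m$ for any $m\ge2$. For one bit, the theorem gives $e<\rho_2\le3$.
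\end{remark}

\appendix
\section{Pseudocode of the Algorithm}

Below, \texttt{Phi} is the scale of the chosen case of Section~\ref{sec:algo}. The procedure \texttt{setup} is run once, before deployment.

\begin{verbatim}
setup(N, b[], d[]):
    C <- b[1] / d[1]^2;  W <- C;  pos[1] <- Phi(W)
    for i <- 2 to N:
        alpha[i] <- 1 - 1/d[i]^2;  u <- b[i] / d[i]^2
        C <- min(b[i], alpha[i]*C + u)
        W <- W / (1 - u/C);  pos[i] <- Phi(W)

generate(k):
    no header:      D <- 0;  header <- empty
    little header:  r <- m - 1
                    n <- floor(pos[k] - r);  theta <- pos[k] - r - n
                    D <- n with probability (1-theta)*(r+theta)/r,
                         otherwise n + 1
                    header <- D mod m
    full header:    D <- pos[k] - 1;  header <- k
    treat(k, D, header)

receive(i, header):
    no header:      D <- 0
    little header:  D <- the integer with D mod m = header
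                         and pos[i] - m < D < pos[i]
    full header:    D <- pos[header] - 1
    treat(i, D, header)

treat(i, D, header):
    if i = 1: eject and stop
    p <- max(pos[i-1] - D, 0) / (alpha[i] * (pos[i] - D))
    with probability p: slide, and call receive(i-1, header)
    otherwise: eject
\end{verbatim}

\end{document}
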